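\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\AWC}{\mathcal{A}_{\mathcal{WC}}}
\newcommand{\uson}{u_{son}}

\title{\bf On the Sontag-based CBF-QP without control sharing:\\
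Lie brackets, weighting matrices and generic systems\\ with three or more inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sontag's formula for a control Lyapunov function (CLF) can be made safe by a weighted quadratic program whose only constraint comes from a control barrier function (CBF). Van Gemert, Lazar and Weiland gave a domain of attraction for this design. It ends at the first level of the CLF on which the two functions fail to share a control input. In this paper we show that the weighting matrix alone can carry the domain past that level. We consider one strict CBF, unconstrained inputs and a CLF with the small control property. At the states where control sharing fails, we ask only that the data be smooth and that some Lie bracket of the input directions tangent to the level sets of the CBF change the CLF. The weight is positive definite and time-invariant: the value of the CBF serves as a clock for the oscillations that generate the brackets. As a consequence, for a smooth convex CLF, a smooth concave CBF, at least three states, at least three inputs and a generic smooth input matrix, a suitable weight attracts the whole interior of the safe set, with no control sharing assumption. An example shows that this is false for one or two inputs, that genericity cannot be omitted, and that a continuous time-invariant weight cannot in general attract the boundary as well.
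\end{abstract}

\section{Introduction}

A control Lyapunov function (CLF) $W$ certifies that an equilibrium can be stabilized \cite{artstein}, and Sontag's formula turns it into a feedback law \cite{sontag}. A control barrier function (CBF) $h$ certifies that the safe set $\cC=\{h\ge0\}$ can be kept invariant. The two are usually combined in a quadratic program (QP), which either filters a nominal input or relaxes the CLF inequality by a slack variable \cite{ames,jankovic}. Such controllers are safe, but they can create stable undesired equilibria, limit cycles and unbounded trajectories \cite{reis,mcdc}.

Van Gemert, Lazar and Weiland \cite{vglw} proposed to filter Sontag's formula through a CBF-QP with a state-dependent weighting matrix, so that neither a CLF constraint nor a slack variable is needed. Their main theorem concerns convex $W$ and concave $h$. It gives invariance and asymptotic stability in $\AWC=\cC\cap\{W\le c^*\}$, provided that $W$ and $h$ have the \emph{control sharing property} \cite{grammatico} there, i.e., that at each state one input satisfies both inequalities.

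This property, also called compatibility, underlies most guarantees for nonlinear systems. The penalty controller of Mestres and Cort\'es \cite{mc} is certified on sublevel sets that contain no incompatible state; see also \cite{cortez}. The universal formulas in \cite{ong,wk1,ocac} apply where the inequalities are compatible. In \cite{quartz,lf}, a single Lyapunov-barrier function is obtained from strict compatibility on the boundary of $\cC$. Wang and Krsti\'c \cite{wk2} characterize when a monotone function of $W$ and $h$ is such a certificate. Other results on safety filters use linear dynamics \cite{mma,kiss}, or minimum phase conditions on the dynamics that the barrier constraint leaves free \cite{choi}.

In this paper we keep $W$, $h$, the barrier gain and Sontag's formula fixed, and design only the weight. Throughout, there is one strict CBF, the inputs are unconstrained, and the CLF has the small control property (Assumption~\ref{ass}). The results are as follows.

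First, control sharing may fail, also on the boundary of $\cC$, at any state where a Lie bracket condition holds (Theorem~\ref{thm:main}). If this is so for all failures below a level $c\le\infty$, then a time-invariant weight yields the domain of attraction $\AWC\cup\{h>0,\ W<c\}$, with a strict Lyapunov function whose values are as close to those of $W$ as desired. No convexity is used here.

Second, suppose that $W$ and $h$ are smooth and, as in \cite{vglw}, convex and concave respectively. With at least three states and three inputs, a generic smooth input matrix satisfies the condition with $c=\infty$ (Theorem~\ref{thm:generic}). Every interior safe state is then attracted, even if $\cC$ is unbounded and the number of states far exceeds the number of inputs. We know of no earlier result of this kind. Section~\ref{sec:example} shows that three inputs, genericity and the restriction to the interior are all needed.

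The proof uses several classical ideas. Fast oscillations generate Lie brackets \cite{kj,liu}, and they are the basis of stabilization by time-varying feedback \cite{coron}. We correct the Lyapunov function in the manner of the perturbed test function method \cite{evans}, and the transversality argument follows Lobry's work on generic controllability \cite{lobry}. What makes these ideas available to a static QP is that $\dot h=-\alpha_h(h)$ whenever the constraint is active, whatever the weight. Elapsed time can therefore be read from $h(x)$ in the region where oscillations are needed.

\section{Preliminaries}

The Euclidean norm is $\|\cdot\|$, and $\|v\|_Q^2=v^\top Qv$. Smooth means $C^\infty$, and $C_c^\infty$ denotes smooth functions of compact support. We write $\T=\R/2\pi\mathbb Z$. A vector field $X$ acts on functions by $XV=\nabla V^\top X$, and $[X,Y]=XY-YX$. An equilibrium is \emph{asymptotically stable in} a set if it is Lyapunov stable and every solution starting in that set converges to it.

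We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $g$ has columns $g_1,\dots,g_m$ and $f(x_e)+g(x_e)u_e=0$. For $C^1$ functions $W,h:\R^n\to\R$, put $\cC=\{h\ge0\}$ and
\[
a=\nabla W^\top(f+gu_e),\qquad b=\nabla W^\top g,\qquad L_fh=\nabla h^\top f,\qquad \beta=\nabla h^\top g .
\]

\begin{assumption}\label{ass}
\emph{(i)} The function $\alpha_h:\R\to\R$ is strictly increasing with $\alpha_h(0)=0$. The maps $f,g,\nabla W,\nabla h,\alpha_h$ are locally Lipschitz, and $h(x_e)>0$.

\emph{(ii)} $W$ is a CLF: it vanishes at $x_e$, is positive elsewhere, has compact sublevel sets, and $b(x)=0$ implies $a(x)<0$ for $x\in\cC\setminus\{x_e\}$. It has the small control property: for each $\epsilon>0$ and each $x\ne x_e$ close enough to $x_e$, some $v$ with $\|v\|<\epsilon$ gives $a(x)+b(x)v<0$.

\emph{(iii)} $h$ is a strict CBF: $\beta(x)=0$ implies $L_fh(x)+\alpha_h(h(x))>0$ for $x\in\cC$.
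\end{assumption}

The continuity arguments in \cite{vglw} also use the small control property and (iii), the latter in the form that $\beta\neq0$ wherever the QP is solved. The implications in (ii) and (iii) are open conditions, so they hold on an open set $\cO\supseteq\cC$, which we fix.

Sontag's formula is
\begin{equation}\label{eq:son}
\uson=u_e-\frac{a+\sigma}{\|b\|^2}\,b^\top,\qquad \sigma=\sqrt{a^2+\|b\|^4},
\end{equation}
with $\uson=u_e$ where $b=0$. This is the case $\gamma=1$ of the formula in \cite{vglw}.

\begin{lemma}[\cite{sontag}]\label{lem:son}
Under Assumption~\ref{ass}, $\uson$ is continuous on $\cO$. On $\cO\setminus\{x_e\}$ it is locally Lipschitz and satisfies $(f+g\uson)W=-\sigma<0$.
\end{lemma}

\subsection{CBF-QP}

By a \emph{weight on} a subset of $\cC$ we mean a locally Lipschitz map $Q$ from an open neighborhood of that subset in $\cO$ to the symmetric positive definite $m\times m$ matrices.

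\medskip\noindent\textbf{Weighted S-CBF-QP problem:}
\begin{equation}\label{eq:qp}
\phi_Q(x)=\arg\min_u\ \|u-\uson(x)\|^2_{Q(x)}\quad\text{s.t.}\quad L_fh(x)+\beta(x)u\ge-\alpha_h(h(x)).
\end{equation}
Sontag's input violates the constraint on the open \emph{active region}
\[
\cR=\{x\in\cO:\psi(x)<0\},\qquad \psi=L_fh+\beta\uson+\alpha_h(h).
\]
We have $\psi(x_e)=\alpha_h(h(x_e))>0$, and $\beta\ne0$ wherever $\psi\le0$.

The matrix used in \cite{vglw} is $b^\top b$. For $m=1$, all weights give the same law $\phi_Q$, which is the hybrid law of that paper. For $m\ge2$, the matrix $b^\top b$ does not determine the input: there is a $v\neq0$ with $bv=0$ and $\beta v\ge0$, and adding it to a minimizer gives another one. We therefore require positive definiteness.

\subsection{Motivating example and problem statement}\label{sec:motiv}

Let $n\ge m+1$ and $x=(z,w,y,\xi)\in\R\times\R\times\R^{m-1}\times\R^{n-m-1}$, where components of dimension zero are omitted. With $q=z+w$, consider
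\begin{equation}\label{eq:ex}
\begin{gathered}
\dot z=4\tanh q-z,\qquad \dot w=-w\|y\|^2+u_1,\qquad \dot y=(u_2,\dots,u_m)^\top,\qquad \dot\xi=-\xi,\\
W=\tfrac12\big(z^2+q^2+\|y\|^2+\|\xi\|^2\big),\qquad h=1-w,\qquad \alpha_h(s)=225s,
\end{gathered}
\end{equation}
and $(x_e,u_e)=(0,0)$. Here $W$ is convex, $h$ is affine, $b=(q,y^\top)$, $\beta=(-1,0,\dots,0)$ and
\[
a=(z+q)(4\tanh q-z)-qw\|y\|^2-\|\xi\|^2 .
\]
If $b=0$, then $a=-z^2-\|\xi\|^2$. The first term of $a$ is at most $-z^2+5|zq|+4q^2\le-\frac12z^2+\frac{33}2q^2$, so
\begin{equation}\label{eq:scp}
a\le17\|b\|^2-W\qquad\text{near the origin}.
\end{equation}
Hence Assumption~\ref{ass} holds. Now consider the compact set
\[
\cT=\{-5\le z\le-2,\ \ 0\le w\le1,\ \ \|y\|\le15,\ \ \|\xi\|\le1\}\subseteq\cC\setminus\{0\}.
\]
On $\cT$ we have $-5\le q\le-1$ and $-4<4\tanh q<-3$, so $a\le20+5\|y\|^2\le20\|b\|^2$. Thus $\uson=-p(x)b^\top$ with $0<p<41$, and
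\begin{equation}\label{eq:expsi}
\psi=w\|y\|^2+pq+225(1-w).
\end{equation}
For every weight, the closed loop behaves as follows on the faces of $\cT$.
\begin{itemize}
\item At $z=-5$ we have $\dot z>1$, and at $z=-2$ we have $\dot z<-1$. At $\|\xi\|=1$ we have $\xi^\top\dot\xi<0$.
\item At $w=0$ we have $\dot w=\min\{-pq,225\}>0$. The CBF constraint preserves $w\le1$.
\item At $\|y\|=15$ we have $\psi=225+pq>20$. Sontag's input is therefore applied, and $y^\top\dot y<0$.
\end{itemize}
So no solution leaves $\cT$, whatever the weight and the number of inputs. We shall see that for $m\le2$ this trap survives all small perturbations of $g$, while for $m\ge3$ an arbitrarily small perturbation allows a weight to remove it.

\emph{Problem statement:} Find conditions, weaker than control sharing, under which some weight in \eqref{eq:qp} gives asymptotic stability in an explicit set, and decide when this set can be the whole interior of $\cC$ for a generic system.

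\section{Main results}

Assumption~\ref{ass} is in force in this section. Let $F=f+g\phi_I$ be the closed-loop vector field for the identity weight. We begin by determining what a change of weight can do.

\begin{lemma}\label{lem:weight}
\emph{(i)} For every weight $Q$, problem \eqref{eq:qp} has a unique solution. The law $\phi_Q$ is continuous, is locally Lipschitz away from $x_e$, equals $\uson$ outside $\cR$, and satisfies the constraint with equality on $\cR$. In particular, $\beta(\phi_Q-\phi_I)=0$.

\emph{(ii)} Conversely, let $U\subseteq\cO$ be open. Let $v:U\to\R^m$ be locally Lipschitz, with $\beta v=0$ and with support (relative to $U$) contained in $\cR$. Put $N=v\beta/\psi$ on $U\cap\cR$ and $N=0$ elsewhere. Then
\begin{equation}\label{eq:Q}
Q=(I+N)^\top(I+N)
\end{equation}
is locally Lipschitz and positive definite, $\det Q=1$, and $\phi_Q=\phi_I+v$ on $U$.
\end{lemma}

\begin{proof}
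(i) Where $\psi\ge0$, the minimizer is $\uson$. Near a point with $\psi\le0$ we have $\beta\ne0$, and projection onto a half-space gives
\[
\phi_Q=\uson+\max\{0,-\psi\}\,\frac{Q^{-1}\beta^\top}{\beta Q^{-1}\beta^\top}.
\]
The claims follow from this formula and Lemma~\ref{lem:son}.

(ii) The support condition makes $N$ locally Lipschitz. Since $\beta v=0$, we have $\beta N=0$ and $N^2=0$. Hence $I+N$ has determinant one and inverse $I-N$. Outside $\cR$ both laws equal $\uson$. On $\cR$, the substitution $e=(I+N)(u-\uson)$ turns \eqref{eq:qp} into the minimization of $\|e\|^2$ subject to $\beta e\ge-\psi$. Its solution is $e=\phi_I-\uson$, with $\beta e=-\psi$. Therefore $\phi_Q-\uson=(I-N)e=e+v$.
\end{proof}

Every closed loop satisfies $\dot h\ge-\alpha_h(h)$. By comparison with $\dot s=-\alpha_h(s)$, no solution leaves $\cC$. For the same reason, a positive lower bound on $h(x(0))$ gives a positive lower bound on $h(x(t))$ on each bounded time interval.

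By Lemma~\ref{lem:weight}, the weight acts in the directions $g(x)\ker\beta(x)$. Where $\beta\ne0$, the vectors $\beta_ie_j-\beta_je_i$ span $\ker\beta$, where $e_1,\dots,e_m$ is the standard basis. These directions are thus spanned by the vector fields
\[
X_{ij}=\beta_ig_j-\beta_jg_i,\qquad 1\le i,j\le m,
\]
which satisfy $X_{ij}h=0$. We call the $X_{ij}$ \emph{brackets of length one}. Where $g$ and $h$ are smooth, a \emph{bracket of length $r$} is a field $[X_{ij},Y]$ with $Y$ a bracket of length $r-1$.

\begin{definition}
A \emph{rate} is a continuous function $\rho$ on $\cC$ with $0\le\rho<\sigma$ on $\cC\setminus\{x_e\}$. The \emph{conflict set} $\cB_\rho$ consists of the states $x\in\cC\setminus\{x_e\}$ at which no input satisfies both
\[
L_fh+\beta u\ge-\alpha_h(h)\qquad\text{and}\qquad \nabla W^\top(f+gu)<-\rho .
\]
\end{definition}

Thus $W$ and $h$ have the control sharing property of \cite{vglw} on a set exactly when that set does not meet $\cB_0$. Part (i) of the next lemma is a form of the known description of incompatible states \cite[Lemma~5.2]{mc}.

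\begin{lemma}\label{lem:conflict}
Let $\rho$ be a rate and $\cE=\{x\in\cC\setminus\{x_e\}:FW\ge-\rho\}$.

\emph{(i)} $\cE$ is a closed subset of $\R^n$ contained in $\cR$, and $\cB_\rho=\{x\in\cE:X_{ij}W(x)=0\text{ for all }i,j\}$.

\emph{(ii)} If $\nabla W$ and $\nabla h$ are linearly dependent at $x\in\cB_\rho$, then $\nabla W(x)=\lambda\nabla h(x)$ with $\lambda>0$. If in addition $\rho=0$, then $h(x)=0$.

\emph{(iii)} If $W$ is convex, $h$ is concave, and $\nabla W(x)=\lambda\nabla h(x)$ with $\lambda>0$ and $x\ne x_e$, then $h(x)>h(x_e)$.
\end{lemma}

\begin{proof}
(i) Outside $\cR$ we have $FW=-\sigma$, so $\cE\subseteq\cR$. Since $\cR$ misses a neighborhood of $x_e$, the set $\cE$ is closed. Let $x\in\cB_\rho$. All inputs $\phi_I+v$ with $\beta v=0$ satisfy the CBF constraint. Hence $x\in\cE$ and $b$ vanishes on $\ker\beta$, that is, $X_{ij}W(x)=0$ for all $i,j$.

Conversely, these conditions give $b=\lambda\beta$ at $x$ and $-\rho\le FW=-\sigma+\lambda|\psi|$, so $\lambda>0$. An input satisfying the CBF constraint has $\beta(u-\uson)\ge|\psi|$. It therefore gives $\dot W\ge FW\ge-\rho$, and so $x\in\cB_\rho$.

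(ii) Since $\beta\ne0$, we have $\nabla h\neq0$ and $\nabla W=\lambda\nabla h$. Then $b=\lambda\beta$, so $\lambda>0$ as above. If $\rho=0$, then $0\le FW=\lambda Fh=-\lambda\alpha_h(h)$, which forces $h(x)=0$.

(iii) We have $\lambda(h(x_e)-h(x))\le\lambda\nabla h(x)^\top(x_e-x)=\nabla W(x)^\top(x_e-x)\le-W(x)<0$.
\end{proof}

At a conflict, no bracket of length one changes $W$. A longer bracket may still do so.

\begin{definition}
The \emph{bracket condition} holds at $x$ if $g$, $W$ and $h$ are smooth near $x$ and $ZW(x)\ne0$ for some bracket $Z$, of any length.
\end{definition}

This condition involves neither $f$ nor $\alpha_h$. To use it, we replace long brackets by oscillating combinations of the $X_{ij}$. The fields below depend on a phase $\theta\in\T$, and they act on functions at fixed $\theta$.

\begin{lemma}\label{lem:remove}
Let $g$ and $h$ be smooth on an open set $U$. Let $\cM_r$ be the space of finite sums $\sum_k\varphi_kZ_k$, where $\varphi_k\in C_c^\infty(\T\times U)$ and the $Z_k$ are brackets of length at most $r$. Let $Z\in\cM_r$. For every continuous $G:\T\times U\to\R^n$, every $V\in C^\infty(\T\times U)$ and every $\epsilon>0$, there are $H\in\cM_1$ and $\tilde V\in V+C_c^\infty(\T\times U)$ such that, on $\T\times U$,
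\[
|\tilde V-V|\le\epsilon,\qquad \big|(\partial_\theta+G+H)\tilde V-(\partial_\theta+G+Z)V\big|\le\epsilon .
\]
\end{lemma}

\begin{proof}
Call $Z$ \emph{removable} if the conclusion holds for all $G$, $V$ and $\epsilon$. Elements of $\cM_1$ are removable. So is a sum $Z'+Z''$ of removable fields: first replace $Z'$ by some $H'$, with $G+Z''$ in the role of $G$, and then replace $Z''$, with $G+H'$ in that role. Use the tolerance $\epsilon/2$ each time.

Suppose that $r\ge2$ and that all elements of $\cM_{r-1}$ are removable. Consider $\varphi[X_0,Y_0]$, where $X_0$ has length one and $Y_0$ has length $r-1$. Choose $\chi\in C_c^\infty(U)$ equal to one near the projection of the support of $\varphi$ to $U$. With $X=\varphi X_0$ and $Y=\chi Y_0$,
\[
\varphi[X_0,Y_0]=[X,Y]+(Y_0\varphi)X_0 .
\]
It thus suffices to show that $[X,Y]$ is removable. With an auxiliary phase $s\in\T$, define
\begin{align*}
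A&=\sqrt2\,(\cos s\,X+\sin s\,Y),\\
V_1&=-\sqrt2\,(\sin s\,XV-\cos s\,YV),\\
V_2&=-\tfrac12\cos2s\,(X^2-Y^2)V-\tfrac12\sin2s\,(XY+YX)V .
\end{align*}
Then $AV_1=[X,Y]V-\sin2s\,(X^2-Y^2)V+\cos2s\,(XY+YX)V$, and hence
\begin{equation}\label{eq:cell}
\partial_sV_1+AV=0,\qquad \partial_sV_2+AV_1=[X,Y]V .
\end{equation}
For a positive integer $\omega$, let $V_\omega=V+\omega^{-1/2}V_1+\omega^{-1}V_2$ and $A_\omega=\omega^{1/2}A$, both evaluated at $s=\omega\theta$. Write $D=\partial_\theta+G$ for differentiation at fixed $s$. The chain rule and \eqref{eq:cell} give
\[
(\partial_\theta+G+A_\omega)V_\omega=DV+[X,Y]V+\omega^{-1/2}(DV_1+AV_2)+\omega^{-1}DV_2 .
\]
The functions $V_1,V_2,DV_1,AV_2,DV_2$ of $(s,\theta,x)$ are continuous, have compact support and do not depend on $\omega$. For large $\omega$, the pair $(A_\omega,V_\omega)$ therefore satisfies both required inequalities with tolerance $\epsilon/2$. Fix such an $\omega$. Since $A_\omega\in\cM_{r-1}$, the induction hypothesis applies to $A_\omega$, $G$, $V_\omega$ and $\epsilon/2$, and yields $H$ and $\tilde V$.
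\end{proof}

We can now state the main result. Levels $c^*$ as in its hypothesis always exist, because $\cB_\rho$ is closed and does not contain $x_e$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\rho$ be a rate, and let $0<c^*<c\le\infty$. Put
\[
\AWC=\cC\cap\{W\le c^*\},\qquad \Omega=\cC\cap\{W<c\},\qquad \cD=\AWC\cup\{h>0,\ W<c\}.
\]
Suppose that $\cB_\rho\cap\AWC=\emptyset$ and that the bracket condition holds at every point of $\cB_\rho\cap\Omega$. Then, for every $\epsilon\in(0,\frac12]$, the following statements hold for system \eqref{eq:sys} with $u=\phi_Q$.
\begin{enumerate}
\item[(i)] There is a weight $Q$ on $\cD$ for which $\AWC$ and $\cD$ are forward invariant and $x_e$ is asymptotically stable in $\cD$. The maps $Q$, $Q^{-1}$ and $\phi_Q$ are bounded on $\cD\cap\{W\le c'\}$ for each $c'<c$.
\item[(ii)] For this weight there is a $C^1$ function $V$ on a neighborhood of $\cD$, equal to $W$ on $\AWC$, such that
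\[
|V-W|\le\epsilon W,\qquad \nabla V^\top(f+g\phi_Q)<-\rho\qquad\text{on }\cD\setminus\{x_e\}.
\]
\item[(iii)] For each compact $K\subseteq\{h>0,\ W<c\}$, there is a weight on all of $\cC$ for which no solution leaves $\cC$, the set $\AWC$ is forward invariant, and $x_e$ is asymptotically stable in $\AWC\cup K$.
\item[(iv)] There is a weight $Q(t,x)$ on $\Omega$, locally Lipschitz in $(t,x)$ and $2\pi$-periodic in $t$, for which $\Omega$ is forward invariant and $x_e$ is asymptotically stable in $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: decreasing $W$ with brackets as additional inputs.}
Let $M=\cO\cap\{W<c\}$. For each $\bar x\in\cE\cap M$ we choose an open ball $U_{\bar x}\subseteq M\cap\cR$ about $\bar x$, and a constant multiple $Z_{\bar x}$ of a bracket, such that
\begin{equation}\label{eq:local}
(F+Z_{\bar x})W<-\rho\qquad\text{on }U_{\bar x}\cap\cC .
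\end{equation}
If $\bar x\notin\cB_\rho$, Lemma~\ref{lem:conflict}(i) lets us use a bracket of length one. If $\bar x\in\cB_\rho$, we use the bracket condition. In that case we take the ball so small that $W>c^*$ on it and $g,W,h$ are smooth on it.

These balls and the open set $M\setminus\cE$ cover $M$. Take a locally finite open cover $\{U_k\}_{k\ge1}$ of $M$ such that each $\overline U_k$ is a compact subset of a member of the first cover, and assign one such member to $k$. Let $Z_k$ be the field of that member, with $Z_k=0$ for $M\setminus\cE$. Let $\chi_k\in C_c^\infty(U_k)$ be a partition of unity and put $Z=\sum_k\chi_kZ_k$. By \eqref{eq:local} and the definition of $\cE$, the continuous function
\[
\mu=-(F+Z)W-\rho
\]
is positive on $\Omega\setminus\{x_e\}$.

Let $S$ be the union of the sets $\overline U_k$ assigned to balls. Let $J$ be the set of indices assigned to balls centered in $\cB_\rho$, and let $S_J=\bigcup_{k\in J}\overline U_k$. By local finiteness, $S$ and $S_J$ are closed in $M$. Moreover, $S_J\subseteq S\subseteq\cR$ and $S_J\cap\AWC=\emptyset$.

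\textbf{Step 2: removing the brackets.}
Let $\eta=\epsilon\min\{W,c-W\}$. For $k\in J$, choose $\epsilon_k>0$ with $\epsilon_k\le2^{-k}\min\{\mu/2,\eta\}$ on the compact set $\overline U_k\cap\cC$, which does not contain $x_e$.

Start from the field $F+Z$ and the function $W$ on $\T\times M$, and treat the indices $k\in J$ in increasing order. At stage $k$, apply Lemma~\ref{lem:remove} on $U_k$ to the summand $\chi_kZ_k$ and the current function, with tolerance $\epsilon_k$ and with $G$ the sum of all other current summands. The current function is smooth on $\T\times U_k$, since it is $W$ plus finitely many smooth functions of compact support.

Stage $k$ changes nothing outside $\T\times U_k$, so near each point only finitely many stages have an effect. In the limit, the field is $F$ plus a locally finite combination of the $X_{ij}$ with smooth coefficients. It can thus be written as $F+g\hat v$, where $\hat v:\T\times M\to\R^m$ is locally Lipschitz, satisfies $\beta\hat v=0$, and vanishes for $x\notin S$. The limit function $\hat V$ is $C^1$. Adding the errors gives
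\begin{equation}\label{eq:hat}
|\hat V-W|\le\eta,\qquad (\partial_\theta+F+g\hat v)\hat V\le-\rho-\mu/2\qquad\text{on }\T\times\Omega .
\end{equation}
For $x\notin S_J$, we have $\hat V=W$, and $\hat v$ does not depend on $\theta$.

\textbf{Step 3: the barrier as a clock.}
On $\{h>0\}$ define\footnote{The same integral is used for a different purpose in \cite{wk2}, where it makes a Lyapunov-barrier function grow at the boundary.}
\begin{equation}\label{eq:clock}
\tau(x)=\int_{h(x)}^{h(x_e)}\frac{ds}{\alpha_h(s)} .
\end{equation}
On $M\cap\{h>0\}$, put $v(x)=\hat v(\tau(x),x)$ and $V(x)=\hat V(\tau(x),x)$. On $M\setminus S_J$, put $v(x)=\hat v(0,x)$ and $V=W$. The definitions agree on the overlap. They give a locally Lipschitz $v$ and a $C^1$ function $V$ on the union $M'$ of these two open sets, and $M'\supseteq\cD$. Let $Q$ be the weight \eqref{eq:Q}, so that $f+g\phi_Q=F+gv$.

At a point of $\cD\cap S_J$ we have $h>0$, and the constraint is active. Hence $\dot h=-\alpha_h(h)$, that is, $\dot\tau=1$. Near a point of $\cD\setminus S_J$, neither $\hat V$ nor $\hat v$ depends on $\theta$. In both cases the chain rule and \eqref{eq:hat} give
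\begin{equation}\label{eq:dec}
(F+gv)V\le-\rho-\mu/2\qquad\text{on }\cD .
\end{equation}
Together with $|V-W|\le\eta$, this proves (ii). The bounds in (i) follow from \eqref{eq:Q} and $\det Q=1$, because $\hat v$ and $\hat v\beta/\psi$ (extended by zero) are continuous on the compact set $\T\times(\cC\cap\{W\le c'\})$.

\textbf{Step 4: invariance and convergence.}
Solutions do not leave $\cC$, and $V=W$ near $\AWC$. By \eqref{eq:dec}, the compact set $\AWC$ is forward invariant and $x_e$ is Lyapunov stable. In particular, solutions are unique in forward time also at $x_e$.

The bound $|V-W|\le\eta$ gives $W/2\le V\le3W/2$ and $V<c$ on $\cD$. It also shows that $V\le\ell<c$ implies $W\le c_\ell<c$, where $c_\ell=(2\ell+c)/3$ if $c<\infty$ and $c_\ell=2\ell$ otherwise. A solution starting in $\{h>0,\ W<c\}$ with $V(x(0))\le\ell$ therefore stays in $\{W\le c_\ell\}$. On bounded time intervals, $h$ has a positive lower bound along it. So the solution exists for all $t\ge0$ and remains in $\cD$.

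Along any solution in $\cD$, the value of $V$ decreases from some $\ell<c$ to a limit $\ell_\infty\ge0$. If $\ell_\infty>0$, the solution stays in the compact set $\cC\cap\{2\ell_\infty/3\le W\le c_\ell\}$. This set lies in $\Omega\setminus\{x_e\}$, so $\mu$ has a positive minimum on it, even though it may contain points with $h=0$. This contradicts \eqref{eq:dec}. Hence $x(t)\to x_e$, and (i) is proved.

\textbf{Step 5: the two variants.}
For (iii), let $\ell=\max_KV$, and choose $\kappa>0$ with $\mu/2\ge\kappa$ on $\cC\cap\{c^*\le W\le c_\ell\}$. Every solution from $K$ reaches $\AWC$ by time $\ell/\kappa$. So there is an $h_0>0$ such that all solutions from $\AWC\cup K$ stay in the compact set
\[
K'=\AWC\cup\{h\ge h_0,\ W\le c_\ell\}\subseteq M'.
\]
Choose $\chi\in C_c^\infty(M')$ equal to one near $K'$, and apply Lemma~\ref{lem:weight}(ii) to $\chi v$, extended by zero to $\cO$. This gives a weight on $\cC$ and leaves those solutions unchanged.

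For (iv), apply \eqref{eq:Q} to $\hat v(t,x)$. Then \eqref{eq:hat} bounds the derivative of $\hat V(t,x(t))$ on all of $\Omega$, and the argument of Step 4 applies without any need for a positive lower bound on $h$.
\end{proof}

\begin{remark}
Suppose that control sharing holds on $\AWC$, as in \cite{vglw}. Since $\cB_0$ is closed and the sublevel sets of $W$ are compact, $\cB_0\cap\Omega$ is empty for some $c>c^*$. The bracket condition is then vacuous. Part (iii) recovers the conclusion of \cite[Theorem~III.5]{vglw}, with a QP that has a unique solution for every $m$, and without convexity. When the bracket condition holds at the conflicts, $c$ can be taken beyond them. Part (ii) then says that a change of $W$ which is small in value restores control sharing on $\cD$.
\end{remark}

We next show that, from three inputs on, the bracket condition is typical. We give $C^\infty(\R^n,\R^{n\times m})$ the Whitney $C^\infty$ topology. A subset is \emph{residual} if it contains a countable intersection of open dense sets; residual subsets are dense. We use Thom's transversality theorem \cite[Ch.~II, Theorem~4.9]{gg} in the following form: if $\Sigma$ is a submanifold of the space of $r$-jets with codimension greater than $n$, then the maps whose $r$-jet never lies in $\Sigma$ form a residual set. Define
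\[
c^\dagger=\inf\{W(x):h(x)=0,\ \nabla W(x)=\lambda\nabla h(x)\text{ for some }\lambda>0\}\in(0,\infty],
\]
with $\inf\emptyset=\infty$. This level does not depend on the dynamics.

\begin{theorem}\label{thm:generic}
Let $n\ge3$ and $m\ge3$, and let $W$ and $h$ be smooth. There is a residual set $\cG\subseteq C^\infty(\R^n,\R^{n\times m})$, depending only on $W$ and $h$, such that the following holds for every system with $g\in\cG$ that satisfies Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} applies with $\rho=0$ and $c=c^\dagger$.
\item[(ii)] If $W$ is convex and $h$ is concave, then $c^\dagger=\infty$. Hence there is a time-invariant weight on $\operatorname{int}\cC$ for which $\operatorname{int}\cC$ is forward invariant and $x_e$ is asymptotically stable in $\operatorname{int}\cC$.
\item[(iii)] If, in the setting of (ii), $x_e$ maximizes $h$, then Theorem~\ref{thm:main} applies with $c=\infty$ and with every rate. In particular, $\rho$ can be any fraction less than one of Sontag's unconstrained rate $\sigma$.
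\end{enumerate}
Moreover, every smooth $g$ satisfying Assumption~\ref{ass} can be approximated in the Whitney topology by input matrices for which Assumption~\ref{ass} and (i)--(iii) hold, with the same $f,W,h,\alpha_h$.
\end{theorem}

\begin{proof}
Let $P$ be the open set on which $\nabla W$ and $\nabla h$ are linearly independent. Fix distinct indices $i,j,k$ and write $X=X_{ij}$, $Y=X_{ik}$ and $\operatorname{ad}_XY=[X,Y]$. Within the open set of $n$-jets of $g$ at points $x\in P$ with $\beta_i(x)\ne0$, define
\begin{align*}
\Sigma^0_{ijk}&=\{X(x)=Y(x)=0\},\\
\Sigma^1_{ijk}&=\{X(x)\ne0,\ \ (\operatorname{ad}_X^lY)W(x)=0\ \text{ for }l=0,\dots,n\}.
\end{align*}
The quantities that occur here are smooth functions of the $n$-jet. We claim that both sets are submanifolds of codimension greater than $n$.

If a field $T$ with $Th\equiv0$ is added to $g_k$, then $\beta$ and $X$ are unchanged and $Y$ changes by $\beta_iT$. The same holds with $(g_k,Y)$ and $(g_j,X)$ interchanged. The vectors $X(x)$ and $Y(x)$ lie in the hyperplane $\nabla h(x)^\perp$, and such variations move them independently in all directions of it. Their coordinates in a local frame of these hyperplanes therefore define a submersion. So $\Sigma^0_{ijk}$ has codimension $2(n-1)>n$.

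Now take a jet in $\Sigma^1_{ijk}$. Since $x\in P$, there is a smooth field $E$ near $x$ with $Eh\equiv0$ and $EW\equiv1$. Since $X(x)\ne0$, there is an affine function $\zeta$ with $\zeta(x)=0$ and $X\zeta(x)=1$. Add $\beta_i^{-1}\sum_{r=0}^nt_r\zeta^rE$ to $g_k$. Then $Y$ changes by $\sum_rt_r\zeta^rE$. By the Leibniz rule,
\[
\big(\operatorname{ad}_X^l(\zeta^rE)\big)W(x)=\sum_{\nu=0}^l\binom l\nu (X^\nu\zeta^r)(x)\,\big(\operatorname{ad}_X^{l-\nu}E\big)W(x),
\]
which equals $0$ for $l<r$ and $r!$ for $l=r$. The Jacobian of the $n+1$ defining functions with respect to $(t_0,\dots,t_n)$ is thus triangular and invertible. So $\Sigma^1_{ijk}$ has codimension $n+1$.

Let $\cG$ be the set of $g$ whose $n$-jets avoid these finitely many submanifolds. It is residual by Thom's theorem. Let $g\in\cG$ and $x\in P$ with $\beta(x)\ne0$. Choose $i$ with $\beta_i(x)\ne0$ and, using $m\ge3$, two further indices $j,k$. As $\Sigma^0_{ijk}$ is avoided, we can order them so that $X_{ij}(x)\ne0$. As $\Sigma^1_{ijk}$ is avoided, the bracket condition holds at $x$. In particular, it holds on $\cB_\rho\cap P$ for every rate $\rho$.

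Lemma~\ref{lem:conflict}(ii) gives $\cB_0\cap\{W<c^\dagger\}\subseteq P$, which proves (i). For convex $W$ and concave $h$, Lemma~\ref{lem:conflict}(iii) gives $c^\dagger=\infty$, and $\operatorname{int}\cC=\{h>0\}$. This proves (ii). If $x_e$ also maximizes $h$, parts (ii) and (iii) of that lemma give $\cB_\rho\subseteq P$ for every rate, which proves (iii).

Finally, let a smooth $g$ satisfy Assumption~\ref{ass}. Take a closed ball $B$ about $x_e$ on which $h>0$ and $\psi>0$, and a smooth function $\chi$ that vanishes near $x_e$ and equals one outside $B$. For $g'\in\cG$ close to $g$, put $\tilde g=g+\chi(g'-g)$. Nothing changes near $x_e$. On the rest of $\cC$, the CLF and CBF implications are open conditions on $(x,g(x))$, so they survive a Whitney-small perturbation. So does the inequality $\psi>0$ on $B$. The conflict sets of $\tilde g$ thus lie outside $B$, where $\tilde g=g'$, and the preceding argument applies.
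\end{proof}

\section{Stabilization of the motivating example}\label{sec:example}

Section~\ref{sec:motiv} already shows that Theorem~\ref{thm:generic}(ii) cannot hold for all $g$, whatever the number of inputs. We now perturb that example.

Take $m=3$ and $n=4$ in \eqref{eq:ex}, and replace the first equation by
\begin{equation}\label{eq:twist}
\dot z=4\tanh q-z+\delta y_1u_3,\qquad\delta\ne0 .
\end{equation}
The functions $a$ and $\beta$ are unchanged, and $b=(q,\ y_1,\ y_2+\delta y_1(z+q))$. This vector has the same zeros as before, and a comparable norm near the origin. So Assumption~\ref{ass} still holds. The fields
\[
X_{12}=-\partial_{y_1},\qquad X_{13}=-\partial_{y_2}-\delta y_1\partial_z,\qquad [X_{12},X_{13}]=\delta\,\partial_z
\]
span $\nabla h^\perp$ everywhere. By Lemma~\ref{lem:conflict}, $\nabla W$ and $\nabla h$ are independent on $\cB_0$, so the bracket condition holds there. For every $\delta\neq0$, Theorem~\ref{thm:main} thus gives a time-invariant weight for which the origin attracts the entire half-space $\{w<1\}$.

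For comparison, consider the boundary state $(z,w,y)=(-2,1,0)$. For any choice of $\alpha_h$, the CBF constraint there is $u_1\le0$, and then $\dot W=3(4\tanh1-2)-u_1>0$. Compatibility therefore fails on the boundary, and the estimates of \cite{vglw,mc} are confined to the bounded set $\{W<5/2\}$.

Nor is any $C^1$ function of $(W,h)$ a control Lyapunov-barrier function on $\{w<1\}$ in the sense of \cite{wk2}, i.e., a CLF whose sublevel sets are compact in $\{w<1\}$. Indeed, on the plane $y=0$, the derivatives of such a function along $g_2$ and $g_3$ vanish, while $f$ and $g_1$ are tangent to the plane. Its restriction would be a CLF of the same kind for the planar system with input $u_1$. Every state of the half-plane $w<1$ could then be steered safely into any neighborhood of the origin. This is impossible from $z<-2$, because $\dot z<0$ on $\{z=-2,\ w\le1,\ y=0\}$.

The last result shows that the boundary, and systems with fewer inputs, cannot be included in Theorem~\ref{thm:generic}(ii).

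\begin{proposition}\label{prop:sharp}
\emph{(i)} For system \eqref{eq:twist} with $|\delta|$ small, every continuous time-invariant positive definite $Q$ on $\cC$ produces a closed-loop equilibrium on $\partial\cC$.

\emph{(ii)} Let $m\in\{1,2\}$ and $n\ge m+1$. Every smooth input matrix in some Whitney neighborhood of the one in \eqref{eq:ex} satisfies Assumption~\ref{ass} with the same $f,W,h,\alpha_h$. For each of them there is a compact subset of $\cC\setminus\{0\}$ with nonempty interior that no closed-loop solution leaves, for any weight, even a time-varying one.
\end{proposition}

\begin{proof}
(i) By the intermediate value theorem, there is a $z_0\in(-5,-2)$ with $4\tanh(z_0+1)=z_0$. Consider the disk $\{z=z_0,\ w=1,\ \|y\|\le15\}$. For small $|\delta|$, we still have $\psi>0$ and $y^\top\dot y<0$ on its boundary circle, independently of $Q$. By Brouwer's theorem, $\dot y=0$ at some point of the disk. At that point $u_2=u_3=0$, and hence $\dot z=0$.

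Suppose that $\psi\ge0$ there. Then $u=-pb^\top$ with $p>0$, so $u_2=u_3=0$ gives $y=0$. Formula \eqref{eq:expsi} remains valid and gives $\psi=pq<0$, a contradiction. The constraint is therefore active, so $\dot w=\alpha_h(0)=0$, and the point is an equilibrium.

(ii) Mark the perturbed quantities with a tilde. Since $u_e=0$, the function $a$ is unchanged. We have $\|\tilde b-b\|\le\|\tilde g-g\|\,\|\nabla W\|$, and $\|\nabla W\|^2$ is at most a constant times $W$. For small perturbations, \eqref{eq:scp} thus gives $a\le34\|\tilde b\|^2-W/2$ on a fixed neighborhood of the origin. This yields the CLF implication and the small control property there. Elsewhere the CLF implication is an open condition, and so is $\beta\ne0$. Hence Assumption~\ref{ass} persists. Also, $\tilde F$ and $\tilde\psi$ are uniformly close to $F$ and $\psi$ near $\cT$.

For $m=1$, the closed loop is $\tilde F$ for every weight. The strict inequalities on the faces of $\cT$ persist, and the CBF constraint preserves $w\le1$. So no solution leaves $\cT$.

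For $m=2$, let $X$ be $\tilde X_{12}$ divided by its $y$-component. Near $\cT$, the field $X$ is $C^1$-close to $\partial_y$, and it satisfies $Xy=1$ and $Xw=0$. Let $\Psi(z,w,y,\xi)$ be the point reached from $(z,w,0,\xi)$ by following $X$ for time $y$. On a convex neighborhood of $\cT$, the map $\Psi$ is $C^1$-close to the identity, so it is a change of coordinates. It preserves $w$ and $y$, and it carries $\partial_y$ to $X$.

By Lemma~\ref{lem:weight}(i), every closed loop has the form $\Psi^*\tilde F+\lambda(t,x)\partial_y$ in these coordinates, with $\lambda=0$ where $\tilde\psi\circ\Psi\ge0$. Here the pulled-back field $\Psi^*\tilde F$ and the function $\tilde\psi\circ\Psi$ do not depend on the weight, and they are uniformly close to $F$ and $\psi$ on $\cT$. The term $\lambda\partial_y$ vanishes on the faces $|y|=15$, where $\psi>20$, and it is tangent to all other faces. The strict inequalities on the faces therefore persist for all weights at once, and $w\le1$ is again preserved. So no solution leaves $\Psi(\cT)$.
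\end{proof}

Every residual set meets the neighborhood in (ii). Thus Theorem~\ref{thm:generic}(ii) is false for $m=1$ and $m=2$ in every dimension $n\ge3$.

\section{Conclusions}

Under Assumption~\ref{ass}, we have shown that control sharing in the Sontag-based CBF-QP can be replaced, at the states where it fails, by a Lie bracket condition. Only the weighting matrix has to be redesigned. For a smooth convex CLF, a smooth concave CBF and a generic system with at least three states and three inputs, the whole interior of the safe set becomes a domain of attraction, and three is the least number of inputs for which this is true.

The weight is built from a partition of unity and sufficiently high frequencies, and we have given no quantitative bounds on these frequencies or on the inputs. In Theorem~\ref{thm:main}(i) it may oscillate infinitely often as the boundary is approached; parts (iii) and (iv) avoid this. For single-input systems, such as the tumor model in \cite{vglw}, the weight has no effect on the control law. Input bounds and several simultaneous CBF constraints are not treated here.

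\end{document}
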